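# Finite Perturbation of Programs with Nonconvex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferris and Mangasarian characterized the finite perturbation property of a differentiable convex program on a polyhedron by means of a linearized problem. We remove the convexity of the objective. For a continuously differentiable objective that attains its minimum, and a convex perturbation with bounded level sets on the feasible set, their test remains necessary and sufficient when applied at each solution that the perturbation selects. We also determine all pairs, consisting of a closed convex feasible set and such a perturbation, for which the test is valid for every such objective. These include curved sets of matrices with invariant perturbations. For semialgebraic pairs, validity for linear objectives implies validity for all continuously differentiable ones. The characterization extends to locally Lipschitz objectives whose negatives are Clarke regular.

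**Key words.** Finite perturbation, exact regularization, nonconvex programming, linearization

**Abbreviated title.** Nonconvex Finite Perturbation

## 1 Introduction

Adding a small multiple of a convex function $\theta$ to the objective of a linear program selects exactly those solutions on which $\theta$ is least [13]. Ferris and Mangasarian [8, Theorem 4] determined when this happens for a differentiable convex objective on a polyhedron, with $\theta$ differentiable and strongly convex: the selected solution must also be selected when the objective is replaced by its linearization. Friedlander and Tseng [10] settled the general convex case. There the property is equivalent to the existence of a Lagrange multiplier for the problem of minimizing $\theta$ over the solution set. For nonconvex programs, Deng [4] replaced the multiplier by a saddle point of the Lagrangian, whose verification is again a nonconvex global problem. Recent work estimates the admissible size of the perturbation for linear programs with random costs [9].

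Our aim is to decide the property for a **nonconvex** objective, once the selected solutions are known, by the same **convex** test as in [8]. On a polyhedron this can always be done for a continuously differentiable objective and a convex $\theta$ with bounded level sets. On other convex sets it can fail, even when a Karush–Kuhn–Tucker multiplier exists. We give a necessary and sufficient condition on the feasible set and $\theta$ for it never to fail.

Section 2 treats continuously differentiable objectives. Its main result is Theorem 5, and Theorem 8 contains Theorems 4 and 5 of [8]. Section 3 treats locally Lipschitz objectives. The sufficiency arguments are related to the exposed faces of Burke and Moré [2] and to the identifiable sets of Drusvyatskiy and Lewis [6], on which local optimality can be checked.

The problem under study is

$$\operatorname*{minimize}_{x\in S}\ f(x) \tag{1}$$

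where $f,\theta:\mathbb R^n\to\mathbb R$ are locally Lipschitz and, unless stated otherwise, $S$ is nonempty, closed and convex. Put

$$\bar S:=\operatorname*{argmin}_{x\in S}f(x),\qquad \bar\Sigma:=\operatorname*{argmin}_{x\in\bar S}\theta(x).$$

Problem (1) has the **finite perturbation property** if some point minimizes $f+\epsilon\theta$ over $S$ for all small $\epsilon>0$. A local solution of (1) is **persistent** if it is a local minimizer of $f+\epsilon\theta$ on $S$ for some $\epsilon>0$. It is then one for all smaller $\epsilon>0$, on a common neighborhood.

For linear objectives we write

$$P(v):=\operatorname*{argmin}_{x\in S}\langle v,x\rangle,\qquad m(v):=\inf_{x\in P(v)}\theta(x),\qquad \Sigma(v):=\operatorname*{argmin}_{x\in P(v)}\theta(x),$$

with $m(v)=+\infty$ if $P(v)$ is empty. The map $P$ has a closed graph. If $f$ is differentiable and $\bar x$ is a local solution of (1), then $\bar x\in P(\nabla f(\bar x))$. The test of [8],

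$$\bar x\in\operatorname{argmin}\{\theta(x)\mid \langle\nabla f(\bar x),x-\bar x\rangle\le0,\ x\in S\}, \tag{2}$$

therefore says that $\bar x\in\Sigma(\nabla f(\bar x))$. We call the pair $(S,\theta)$ **stable** if $m$ has a local minimum at every $v$ with $P(v)\neq\emptyset$.

The norm is Euclidean, $B(x,r)$ is a closed ball, and $C^1$ means continuously differentiable on $\mathbb R^n$. The normal cone is $N(x\mid S)$, so that $x\in P(v)$ means $-v\in N(x\mid S)$. We write $\partial g$ for the Clarke subdifferential of a locally Lipschitz function $g$ and use the following facts from [3, Chapter 2]. The map $\partial g$ has a closed graph and is bounded by any local Lipschitz constant of $g$. Moreover $\partial(g_1+g_2)\subseteq\partial g_1+\partial g_2$, and $0\in\partial g(y)+N(y\mid S)$ at a local minimizer $y$ of $g$ on $S$.

## 2 Nonconvex objectives with differentiability

The first lemma reduces the global property to a local one. It is a form of the localization principle for exact penalties [5], and $S$ need not be convex.

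**Lemma 1** *Let $S$ be closed, let $\bar S\ne\emptyset$, and let $\theta$ have bounded level sets on $S$. The following are equivalent:*

*(a) Problem (1) has the finite perturbation property.*

*(b) Every point of $\bar\Sigma$ is persistent.*

*(c) $\operatorname{argmin}_{x\in S}\,(f+\epsilon\theta)(x)=\bar\Sigma$ for all small $\epsilon>0$.*

**Proof** The set $\bar\Sigma$ is nonempty, so (c) implies (a). Let $\bar f$ and $\bar\theta$ be the values of $f$ and $\theta$ on $\bar\Sigma$.

If $\bar x$ minimizes $f+\epsilon\theta$ for all small $\epsilon$, then letting $\epsilon\to0$ gives $\bar x\in\bar S$, and hence $\bar x\in\bar\Sigma$. Since $f+\epsilon\theta$ is constant on $\bar\Sigma$, (a) implies (b).

Suppose that (b) holds and (c) fails. There are $\epsilon_k\downarrow0$ and $y^k\in S\setminus\bar\Sigma$ with

$$f(y^k)+\epsilon_k\theta(y^k)\le\bar f+\epsilon_k\bar\theta.$$

This forces $f(y^k)>\bar f$ and $\theta(y^k)<\bar\theta$. A subsequence therefore converges, and its limit $y$ lies in $\bar\Sigma$. By (b), $y$ is a local minimizer of $f+\epsilon\theta$ for some $\epsilon>0$. For large $k$ in the subsequence,

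$$0\le f(y^k)-\bar f+\epsilon(\theta(y^k)-\bar\theta)\le(\epsilon-\epsilon_k)(\theta(y^k)-\bar\theta)<0,$$

a contradiction. ∎

Necessity of the test is the first order argument of [8], which needs no convexity of $f$.

**Theorem 2** *Let $f$ be differentiable and $\theta$ convex. If a local solution $\bar x$ of (1) is a local minimizer of $f+\epsilon\theta$ on $S$, where $\epsilon>0$, then $\bar x$ minimizes $\langle\nabla f(\bar x),x\rangle+\epsilon\theta(x)$ over $S$. In particular, (2) holds.*

**Proof** For $x\in S$, differentiation along the segment from $\bar x$ to $x$ gives

$$0\le\langle\nabla f(\bar x),x-\bar x\rangle+\epsilon\theta'(\bar x;x-\bar x)\le\langle\nabla f(\bar x),x-\bar x\rangle+\epsilon(\theta(x)-\theta(\bar x)).\qquad ∎$$

The sufficiency proofs in [8, 10] use the fact that a convex function lies above its linearization. In its place we use the following lemma, in the manner of Ekeland [7]. It converts a better point for a nonlinear objective into a solution of a linear one.

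**Lemma 3** *Let $g$ be locally Lipschitz, let $\bar x\in S$ and $\kappa,R>0$, and suppose that*

$$g(x)\ge g(\bar x)-\kappa\|x-\bar x\|\qquad\forall x\in S\cap B(\bar x,R).$$

*If $z\in S\cap B(\bar x,R/2)$ and $g(z)<g(\bar x)$, then there are $y$ and $w$ with*

$$\|y-\bar x\|<2\|z-\bar x\|,\qquad g(y)<g(\bar x),\qquad y\in P(w),\qquad \operatorname{dist}(w,\partial g(y))\le2\kappa.$$

**Proof** Let $y$ minimize $g+2\kappa\|\cdot-z\|$ over $S\cap B(\bar x,R)$. Then

$$g(y)+2\kappa\|y-z\|\le g(z)<g(\bar x)\le g(y)+\kappa\|y-z\|+\kappa\|z-\bar x\|.$$

Thus $g(y)<g(\bar x)$ and $\|y-z\|<\|z-\bar x\|$, so $\|y-\bar x\|<2\|z-\bar x\|\le R$. The ball constraint is inactive at $y$, and consequently

$$0\in\partial g(y)+B(0,2\kappa)+N(y\mid S).$$

This gives the required $w$. ∎

We can now say exactly when persistence follows from knowledge of the gradient alone. Neither $f$ nor $\theta$ is assumed to be convex here.

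**Theorem 4** *Let $\bar x\in P(v)$. The following are equivalent:*

*(a) There is $\delta>0$ such that $\theta(x)\ge\theta(\bar x)$ whenever $x\in P(w)$, $\|w-v\|<\delta$ and $\|x-\bar x\|<\delta$.*

*(b) The point $\bar x$ is persistent for every $C^1$ objective $f$ that has $\bar x$ as a local solution and satisfies $\nabla f(\bar x)=v$.*

*If (a) fails, an objective violating (b) can be chosen with $\bar S=P(v)$ and $\nabla f=v$ on $P(v)$.*

**Proof** Assume (a), and let $f$ be as in (b). Choose $R\in(0,\delta)$ such that $f\ge f(\bar x)$ on $S\cap B(\bar x,R)$ and $\|\nabla f-v\|\le\delta/2$ on $B(\bar x,R)$. Let $K>0$ be a Lipschitz constant of $\theta$ on this ball, and let $0<\epsilon<\delta/(6K)$.

The function $g=f+\epsilon\theta$ satisfies the hypothesis of Lemma 3 with $\kappa=\epsilon K$. Suppose that $g(z)<g(\bar x)$ for some $z\in S\cap B(\bar x,R/2)$. The lemma gives $y\in P(w)$ with

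$$\|y-\bar x\|<R,\qquad g(y)<g(\bar x),\qquad\|w-v\|\le\delta/2+3\epsilon K<\delta.$$

Since $f(y)\ge f(\bar x)$, we have $\theta(y)<\theta(\bar x)$, contrary to (a). This proves (b).

Now suppose that (a) fails. Translate so that $\bar x=0$ and put $\ell(x)=\langle v,x\rangle$. Then $\ell\ge0$ on $S$, with equality precisely on $P(v)$. There are $w^k\to v$ and $x^k\to0$ with $x^k\in P(w^k)$ and $\theta(x^k)<\theta(0)$. If infinitely many $x^k$ lie in $P(v)$, the objective $f=\ell$ has all the required properties.

Otherwise, pass to a subsequence with $x^k\notin P(v)$ and $\|x^{k+1}\|<\|x^k\|/3$. Define

$$u^k:=v-w^k,\qquad d_k:=\operatorname{dist}(x^k,P(v)),\qquad a_k(x):=\ell(x^k)+\langle u^k,x-x^k\rangle.$$

Because $x^k\in P(w^k)$, we have $a_k\le\ell$ on $S$. Evaluating this inequality at the point of $P(v)$ nearest to $x^k$ gives

$$0<\ell(x^k)\le\|u^k\|d_k.$$

Since $0<d_k\le\|x^k\|$, the balls $B_k:=B(x^k,d_k/2)$ are pairwise disjoint, miss $P(v)$, and accumulate only at $0$.

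Fix a smooth function $\chi$ supported in $B(0,1/2)$, with $0\le\chi\le1$ and $\chi(0)=1$. Put $\chi_k(x)=\chi((x-x^k)/d_k)$, and choose $\lambda_k\in[0,1)$ such that

$$(1-\lambda_k)\,\ell(x^k)\le\frac{\theta(0)-\theta(x^k)}{k}.$$

Define

$$f:=\ell-\sum_k\lambda_k\chi_ka_k.$$

On $B_k$ we have $|a_k|\le\frac32\|u^k\|d_k$ and $\|x\|\ge d_k/2$. Hence, with $C$ independent of $k$,

$$|\chi_k(x)a_k(x)|\le C\|u^k\|\,\|x\|,\qquad\|\nabla(\chi_ka_k)(x)\|\le C\|u^k\|.$$

As $u^k\to0$, the sum is $o(\|x\|)$ at $0$ and its gradient tends to $0$ there. It is smooth elsewhere. Thus $f$ is $C^1$ and $\nabla f=v$ on $P(v)$.

On $S\cap B_k$ we have $f\ge(1-\lambda_k\chi_k)\ell>0$, and outside the balls $f=\ell$. Therefore $\bar S=P(v)$. Finally, for any $\epsilon>0$ and $k>1/\epsilon$,

$$f(x^k)+\epsilon(\theta(x^k)-\theta(0))\le(1/k-\epsilon)(\theta(0)-\theta(x^k))<0=f(0).$$

So $0$ is not persistent. ∎

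Combining these results identifies all the pairs on which the characterization of [8] holds without convexity of the objective.

**Theorem 5** *Let $S$ be closed and convex, and let $\theta$ be convex with bounded level sets on $S$. The following are equivalent:*

*(a) The pair $(S,\theta)$ is stable.*

*(b) For every $C^1$ objective $f$ with $\bar S\ne\emptyset$, problem (1) has the finite perturbation property if and only if every $\bar x\in\bar\Sigma$ satisfies (2).*

**Proof** Assume (a). Necessity of (2) follows from Lemma 1 and Theorem 2. Conversely, let $\bar x\in\bar\Sigma$ satisfy (2), and put $v=\nabla f(\bar x)$. For $w$ near $v$ and $x\in P(w)$,

$$\theta(x)\ge m(w)\ge m(v)=\theta(\bar x).$$

By Theorem 4, $\bar x$ is persistent. Lemma 1 now gives (b).

If (a) fails, there are $w^k\to v$ with $m(w^k)<m(v)<\infty$. Choose $x^k\in\Sigma(w^k)$. These points are bounded, and any cluster point $\bar x$ lies in $P(v)$ and satisfies $\theta(\bar x)\le m(v)$. Along a subsequence, therefore,

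$$w^k\to v,\qquad x^k\in\Sigma(w^k),\qquad x^k\to\bar x\in\Sigma(v),\qquad\theta(x^k)<\theta(\bar x). \tag{3}$$

Theorem 4 supplies a $C^1$ objective for which $\bar x$ is not persistent, while $\bar S=P(v)$ and $\nabla f=v$ on $P(v)$. For this objective $\bar\Sigma=\Sigma(v)$, and every point of $\bar\Sigma$ satisfies (2). By Lemma 1 the finite perturbation property fails, so (b) is false. ∎

For a stable pair the test applies to local solutions as well. When $\theta$ is differentiable, the linearized problem also gives the exact local threshold.

**Theorem 6** *Let $(S,\theta)$ be stable, with $\theta$ convex. Let $f$ be $C^1$ and let $\bar x$ be a local solution of (1). Then $\bar x$ is persistent if and only if (2) holds.*

*Suppose also that $\theta$ is differentiable, and put*

$$\epsilon^*:=\sup\Big\{\epsilon\ge0\ \Big|\ \bar x\in\operatorname*{argmin}_{x\in S}\ \langle\nabla f(\bar x),x\rangle+\epsilon\theta(x)\Big\}.$$

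*Then $\bar x$ is a local minimizer of $f+\epsilon\theta$ on $S$ for $0<\epsilon<\epsilon^*$, and is not one for $\epsilon>\epsilon^*$.*

**Proof** The first assertion follows from Theorems 2 and 4, as in the preceding proof. The case $\epsilon>\epsilon^*$ follows from Theorem 2.

Let $0<\epsilon<\epsilon^*$ and $v=\nabla f(\bar x)$. Choose $\epsilon_0>\epsilon$ such that $\bar x$ minimizes $\langle v,x\rangle+\epsilon_0\theta(x)$ over $S$. Then $\bar x\in\Sigma(v)$ and $\bar x\in P(u^0)$, where $u^0=v+\epsilon_0\nabla\theta(\bar x)$. The vector $u=v+\epsilon\nabla\theta(\bar x)$ is a convex combination of $v$ and $u^0$ with positive weights. Hence $P(u)=P(v)\cap P(u^0)$, and $m(u)=\theta(\bar x)$.

The function $g=f+\epsilon\theta$ is $C^1$, with $\nabla g(\bar x)=u$ and $\bar x\in P(u)$. It therefore satisfies the hypothesis of Lemma 3 for every $\kappa>0$, with a suitable $R$. If $\bar x$ were not a local minimizer of $g$, taking $\kappa=1/k$ would give $y^k\to\bar x$ and $w^k\to u$ with $y^k\in P(w^k)$ and $g(y^k)<g(\bar x)$. For large $k$ we have $f(y^k)\ge f(\bar x)$, so

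$$m(w^k)\le\theta(y^k)<\theta(\bar x)=m(u).$$

This contradicts stability. ∎

We next give three classes of stable pairs. The first rests on the exposed face argument of [2], and the second on the reduction to eigenvalues developed in [11]. For a symmetric matrix $X$, let $\lambda^\uparrow(X)$ and $\lambda^\downarrow(X)$ list its eigenvalues in increasing and decreasing order. Matrices carry the trace inner product.

**Theorem 7** *The pair $(S,\theta)$ is stable in each of the following cases:*

*(a) $S$ is polyhedral.*

*(b) $S=\{X\mid\lambda^\downarrow(X)\in Q\}$ and $\theta=\theta_0\circ\lambda^\downarrow$, where the polyhedron $Q$ and the finite convex function $\theta_0$ are invariant under permutations of coordinates.*

*(c) $S$ and $\theta$ are convex and semialgebraic, $\theta$ has bounded level sets on $S$, and the finite perturbation property holds for every linear objective that attains its minimum on $S$.*

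**Proof** (a) A polyhedron has finitely many distinct normal cones, all of them closed. If $w$ is close enough to $v$, each of these cones that contains $-w$ also contains $-v$. Thus $P(w)\subseteq P(v)$ and $m(w)\ge m(v)$.

(b) Both $S$ and $\theta$ are convex, and

$$\langle V,X\rangle\ge\langle\lambda^\uparrow(V),\lambda^\downarrow(X)\rangle$$

for all symmetric $V$ and $X$; see [11]. Write $V=U\operatorname{diag}(\lambda^\uparrow(V))U^T$ with $U$ orthogonal. For $x\in Q$, the matrix $X=U\operatorname{diag}(x)U^T$ belongs to $S$ and satisfies

$$\langle V,X\rangle=\langle\lambda^\uparrow(V),x\rangle,\qquad\theta(X)=\theta_0(x).$$

Hence $\langle V,\cdot\rangle$ on $S$ and $\langle\lambda^\uparrow(V),\cdot\rangle$ on $Q$ have the same infimum. The maps $X\mapsto\lambda^\downarrow(X)$ and $x\mapsto U\operatorname{diag}(x)U^T$ take minimizers to minimizers and preserve the value of the perturbation. It follows that $m(V)=m_0(\lambda^\uparrow(V))$, where $m_0$ is the function $m$ of the pair $(Q,\theta_0)$. Now use (a) and the continuity of $\lambda^\uparrow$.

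(c) If the pair is not stable, we have sequences as in (3). The set

$$A:=\{(w,x,s)\mid x\in\Sigma(w),\ s=\theta(x),\ s<m(v)\}$$

is semialgebraic by the Tarski–Seidenberg theorem, and $(v,\bar x,m(v))$ lies in its closure. By the Nash curve selection lemma [1, Proposition 8.1.13], there is an analytic curve $(w(t),x(t),s(t))$, $|t|<1$, that equals this point at $t=0$ and lies in $A$ for $0<t<1$.

Fix $t\in(0,1)$. By the hypothesis and Lemma 1, $x(t)$ minimizes $\langle w(t),\cdot\rangle+\epsilon\theta$ over $S$ for some $\epsilon>0$. Thus both functions

$$\tau\mapsto\langle w(t),x(\tau)\rangle,\qquad\tau\mapsto\langle w(t),x(\tau)\rangle+\epsilon s(\tau)$$

attain their minimum over $(0,1)$ at $\tau=t$. Subtracting their derivatives gives $s'(t)=0$. So $s$ is constant on $[0,1)$, contrary to $s(t)<m(v)=s(0)$. ∎

A linear objective always passes the test (2) on $\bar\Sigma$. Part (c) and Theorem 5 therefore have the following meaning for a semialgebraic convex pair with bounded level sets: if the test is correct for all linear objectives, it is correct for all $C^1$ objectives, whether or not they are convex or semialgebraic.

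To illustrate (b), let $S$ consist of the positive semidefinite matrices of trace one, and let $\theta(X)=\frac12\|X\|^2$. Let $\bar X$ be a local solution for any $C^1$ objective. Suppose that the least eigenvalue of $\nabla f(\bar X)$ has multiplicity $r$ and eigenprojector $\Pi$, and let $\gamma$ be its distance to the next eigenvalue ($\gamma=\infty$ if there is none). By Theorem 6, $\bar X$ is persistent exactly when $\bar X=\Pi/r$, and in that case $\epsilon^*=r\gamma$.

In the polyhedral case the feasible set may be nonconvex too, as it is under cardinality or linear complementarity constraints. The result applies directly to the proximal point algorithm.

**Theorem 8** *Let $S$ be a finite union of polyhedra $S_i$, let $f$ be $C^1$ with $\bar S\ne\emptyset$, and let $\theta$ be convex with bounded level sets on $S$. Then (1) has the finite perturbation property if and only if*

$$\bar x\in\operatorname{argmin}\{\theta(x)\mid\langle\nabla f(\bar x),x-\bar x\rangle\le0,\ x\in S_i\} \tag{4}$$

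*for every $\bar x\in\bar\Sigma$ and every $S_i$ containing $\bar x$.*

*In particular, some point minimizes $f(x)+\frac\epsilon2\|x-x^0\|^2$ over $S$ for all small $\epsilon>0$ if and only if each solution $\bar x$ nearest to $x^0$ is the projection of $x^0$ onto each of its polyhedra in (4). The proximal point algorithm started at $x^0$ then reaches $\bar S$ in one step for all small $\epsilon$.*

**Proof** A solution is persistent on $S$ exactly when it is persistent on each $S_i$ that contains it. By Theorems 6 and 7(a), this is equivalent to (4). Apply Lemma 1, taking $\theta(x)=\frac12\|x-x^0\|^2$ for the last assertions. ∎

Suppose that $S$ is a single polyhedron, $f$ is convex and $\theta$ is strongly convex. Then $\bar\Sigma$ is one point, and $\nabla f(\hat x)$ and $\langle\nabla f(\hat x),\hat x\rangle$ do not depend on $\hat x\in\bar S$ [12]. In this case Theorem 8 gives Theorems 4 and 5 of [8].

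We close the section with two examples in $\mathbb R^2$. Both use $\theta(x)=\frac14\|x\|^2-x_2$.

**Example 1.** Semialgebraicity cannot be omitted from Theorem 7(c). Let $S$ be the convex hull of $0$ and the points $(\pm1/k,1/k^2)$, $k\ge1$.

Every linear objective has the finite perturbation property. This is immediate for $v=0$. If $v=(0,v_2)$ with $v_2>0$, the origin solves the perturbed problem for $\epsilon\le v_2$. For any other $v$ the set $P(v)$ misses the origin, and $S$ agrees with a polygon near each of its other points. Theorems 6 and 7(a) and Lemma 1 then apply.

Now take $f(x)=x_2-x_1^2+x_1^4$. Since $x_2\ge x_1^2$ on $S$, we have $\bar S=\{0\}$. Also $P(\nabla f(0))=\{0\}$, so (2) holds, and $\nabla\theta(0)+\nabla f(0)=0$, so a Karush–Kuhn–Tucker multiplier exists. However, at $(1/k,1/k^2)$,

$$f+\epsilon\theta=k^{-4}+\epsilon\left(\tfrac14k^{-4}-\tfrac34k^{-2}\right)<0$$

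for large $k$. The origin is not persistent.

**Example 2.** Continuity of the gradient cannot be omitted from Theorem 8. Let $S=\{x\mid x_2\ge0\}$. Take a smooth $\beta$ supported in $[1/2,2]$, with $0\le\beta\le1=\beta(1)$, and put

$$f(x)=x_2-x_2\,\beta(x_2/x_1^2)+x_1^4,$$

where the middle term is zero when $x_1=0$. That term is smooth away from the origin, has bounded gradient near it, and is at most $2x_1^2$ in absolute value. Hence $f$ is locally Lipschitz and everywhere differentiable, with $\nabla f(0)=(0,1)$. Again $\bar S=\{0\}$ and (2) holds. On the parabola $x_2=x_1^2$ we have $f=x_1^4$ and $\theta=\frac14x_1^4-\frac34x_1^2$, so the origin is not persistent.

## 3 Nonconvex objectives without differentiability

For a convex objective, the sufficient condition of [8, Theorem 11] tests one suitable subgradient. Example 2 shows that testing one stationary subgradient is not enough without convexity. We show that testing all of them is enough.

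The resulting condition is also necessary when $-f$ is Clarke regular at $\bar x$, that is, when the directional derivatives exist and

$$f'(\bar x;d)=\min_{v\in\partial f(\bar x)}\langle v,d\rangle\qquad\forall d. \tag{5}$$

This holds for the sum of a $C^1$ function and a finite concave function, and for the minimum of finitely many $C^1$ functions [3, Section 2.3].

**Theorem 9** *Let $(S,\theta)$ be stable, with $\theta$ convex. Let $f$ be locally Lipschitz and let $\bar x$ be a local solution of (1).*

*(a) If $\bar x\in\Sigma(v)$ for every $v\in\partial f(\bar x)$ such that $\bar x\in P(v)$, then $\bar x$ is persistent.*

*(b) If (5) holds, then $\bar x$ is persistent if and only if $\bar x\in\Sigma(v)$ for every $v\in\partial f(\bar x)$.*

**Proof** (a) Choose a ball about $\bar x$ within which $\bar x$ minimizes $f$ on $S$, and let $K>0$ be a Lipschitz constant of $\theta$ there. Suppose that $\bar x$ is not persistent. Apply Lemma 3 to $g=f+\theta/k$ with $\kappa=K/k$, choosing $z$ within $1/k$ of $\bar x$. This gives $y^k\to\bar x$ and $w^k$ with

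$$\theta(y^k)<\theta(\bar x),\qquad y^k\in P(w^k),\qquad\operatorname{dist}(w^k,\partial f(y^k))\le3K/k.$$

A subsequence of $w^k$ converges to some $v\in\partial f(\bar x)$, and $\bar x\in P(v)$ because $P$ has a closed graph. By hypothesis $m(v)=\theta(\bar x)$. Hence $m(w^k)<m(v)$, which contradicts stability.

(b) Sufficiency follows from (a). For necessity, let $v\in\partial f(\bar x)$ and $x\in S$. Local optimality and (5) give

$$\langle v,x-\bar x\rangle\ge f'(\bar x;x-\bar x)\ge0,$$

so $\bar x\in P(v)$. If $\bar x$ is also a local minimizer of $f+\epsilon\theta$, then

$$0\le f'(\bar x;x-\bar x)+\epsilon\theta'(\bar x;x-\bar x)\le\langle v,x-\bar x\rangle+\epsilon(\theta(x)-\theta(\bar x)).$$

Taking $x\in P(v)$ shows that $\bar x\in\Sigma(v)$. ∎

On a polyhedron, the objective may also contain a polyhedral convex term. This covers, for instance, a smooth nonconvex loss plus a penalty of the form $\|x\|_1-c(x)$ with $c$ finite and convex.

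**Theorem 10** *Let $S$ be polyhedral, let $h$ be a finite polyhedral convex function, and let $\theta$ be convex. Let $\bar x$ be a local minimizer of $f+h$ on $S$, where $f$ is locally Lipschitz and satisfies (5). Then $\bar x$ is persistent for the objective $f+h$ if and only if*

$$\bar x\in\operatorname{argmin}\{\theta(x)\mid\langle v,x-\bar x\rangle+h(x)\le h(\bar x),\ x\in S\}\qquad\forall v\in\partial f(\bar x). \tag{6}$$

**Proof** Consider the objective $f(x)+t$ and the perturbation $(x,t)\mapsto\theta(x)$ on the polyhedron

$$\{(x,t)\mid x\in S,\ t\ge h(x)\}.$$

Since $h$ is continuous, $(\bar x,h(\bar x))$ is a local solution of this problem, and it is persistent exactly when $\bar x$ is persistent for $f+h$. The new objective satisfies (5) and has subdifferential $\partial f(\bar x)\times\{1\}$.

As in the proof of Theorem 9(b), $(\bar x,h(\bar x))$ minimizes $\langle v,x\rangle+t$ over the polyhedron for each $v\in\partial f(\bar x)$. The minimizers are therefore the points $(x,h(x))$ with $x$ feasible in (6). Theorems 7(a) and 9(b) complete the proof. ∎

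When the solution set is nonempty and $\theta$ has bounded level sets on $S$, Lemma 1 makes both theorems global. If the hypotheses of Theorem 9(b) or Theorem 10 hold throughout $\bar\Sigma$, the finite perturbation property holds exactly when the corresponding test is passed at every point of $\bar\Sigma$.
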